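# Conditional Independence Testing with Nonstationary Time Series When Neither Regression Can Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-based tests of conditional independence for nonstationary time series involve two regressions, each a function of time and of the covariates. Existing guarantees need both to be estimated consistently. We ask whether the two can instead divide the regularity between them, with one regular only in time and the other regular only in the covariates. We show that they can. For Hölder classes with separate exponents in time and in the covariates, we give an explicit index $S$ such that root-$n$ testing is possible if $S>1/2$ and impossible if $S<1/2$. One test attains this threshold from a single dependent realization, without knowing the exponents. The threshold goes beyond both rate double robustness and the product-of-approximation-errors condition of higher-order methods. It covers models in which neither regression has a consistent estimator.

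## 1 Introduction

Conditional independence cannot be tested without assumptions (Shah and Peters, 2020). A common assumption is that the regressions of $X$ and $Y$ on $Z$ can be learned. Wieck-Sosa, Haddad and Ramdas (2025) carried this approach over to a single nonstationary series. Their dynamic generalized covariance measure (dGCM) uses partial sums of residual products from two time-varying regressions $f(t,z)$ and $g(t,z)$. Its guarantee requires both estimation errors to vanish and their product to be $o(n^{-1/2})$.

A time-varying regression can be hard to learn for two different reasons. It may change quickly with $t$, or it may depend on $z$ in a complicated way. Suppose $X$ follows an intricate but slowly changing rule, while $Y$ responds smoothly to $Z$ through a mechanism that changes arbitrarily at every step. Then neither regression can be learned. Can stability of the first compensate for instability of the second, while smoothness of the second compensates for roughness of the first?

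We show that it can, and we determine when. Dividing the two kinds of regularity between the regressions can even be strictly better than giving both to one of them.

### 1.1 Related Work

Shi and Shah (2026) give a Granger-type test for nonstationary series, again under consistency of both regressions and a product-rate condition. For independent data, the product rate is optimal when only the two error rates are known (Balakrishnan et al., 2023). Gu et al. (2026) improve on it by treating approximation and stochastic errors separately.

Under smoothness assumptions, the strongest results we know use higher-order influence functions or double cross-fitting (Robins et al., 2008; Liu et al., 2017; Newey and Robins, 2018; McGrath and Mukherjee, 2022; McClean et al., 2024). These reduce the bias to a product of *approximation* errors. If $f$ and $g$ have effective smoothness $s_f$ and $s_g$, that bound leads to the condition $s_f+s_g>1/2$. This threshold is sharp for isotropic classes (Robins et al., 2009). We show that it is not the threshold for time-varying regressions.

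Several of our ingredients have precedents.

- Our motivation is an example from compensated compactness, in which products of weakly convergent sequences converge when the factors are regular in complementary coordinates (Tartar, 1979).
- Our sieve is a hyperbolic cross (Smolyak, 1963). The bias argument uses the principle that off-diagonal decay survives inversion (Jaffard, 1990).
- We fit the two regressions on separate folds, as in Newey and Robins (2018). Expanding an inverse Gram matrix over independent observations appears in Liu et al. (2017) and Kong and Valiant (2018).
- Our lower bounds extend the random-sign construction of Robins et al. (2009) to two interlocking grids. The cost of an equally spaced design is known from Wang et al. (2008).

### 1.2 Our Contributions

- We construct a test with uniform asymptotic level and root-$n$ power in models where neither regression is estimable (Theorem 3.1). It needs no exogeneity condition, and the error distributions may change arbitrarily over time.
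- We prove that its smoothness threshold cannot be lowered by any test (Theorem 3.2).
- When each regression is regular in only one argument, we find the minimax exponent for estimating the average expected conditional covariance. We also show that the covariate distribution must then have some stability over time (Theorem 3.3).

**Paper Outline.** Section 2 describes the test, Section 3 states the assumptions and results, and Section 4 discusses limitations. The proofs are in Section A of the supplement. Section B states the published results that they use.

## 2 The Hyperbolic Cross dGCM Test

### 2.1 Setting and Notation

We observe $O_t=(X_t,Y_t,Z_t)\in[-1,1]^2\times[0,1]^d$ for $t\in[n]=\{1,\dots,n\}$. The joint law $P$ may depend on $n$, and $Z_t$ may contain lags of the series. Let $p(t,\cdot)$ be the density of $Z_t$, and write
$$X_t=f(t,Z_t)+\varepsilon_t,\qquad Y_t=g(t,Z_t)+\xi_t,\qquad \rho_t=\mathbb E(\varepsilon_t\xi_t),$$
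where $f(t,z)=\mathbb E(X_t\mid Z_t=z)$ and $g(t,z)=\mathbb E(Y_t\mid Z_t=z)$. The null hypothesis is
$$X_t\perp\!\!\!\perp Y_t\mid Z_t\quad\text{for all }t\in[n].\tag{1}$$
It implies that every expected conditional covariance $\rho_t$ is zero.

Throughout, $n$ is large. Set
$$q=\lceil\log^3n\rceil,\qquad K=2q+1,\qquad H=\lceil e^{\sqrt{\log n}}\rceil^3,\qquad \eta=1/\log n.$$
Let $m$ be the largest integer such that $\ell=2^{m+1}HKq\le nH^{-1/3}$, and let $B=\lfloor n/\ell\rfloor$. Then $H^{1/3}\le B\le2H^{1/3}$, and both $\ell$ and $2^m$ are $n^{1-o(1)}$. Note that $H$ grows faster than any power of $\log n$.

We divide the first $B\ell$ times as follows.

- The *segments* $J_1,\dots,J_B$ each consist of $\ell$ consecutive times.
- Each segment is cut into *runs* of $q$ consecutive times. Its odd runs form one *panel*, and its even runs form another.
- For $0\le j\le m$, cutting a segment into $2^j$ equal intervals divides each of its panels into *level-$j$ intervals*. The level-$m$ intervals are called *cells*. Each cell contains $HK$ runs.

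### 2.2 Regression on a Hyperbolic Cross

Fix a panel $U$ and an integer $\bar\beta$, which will bound the smoothness in $z$. Put $k_j=\lfloor(m-j)/d\rfloor$. Let $\mathcal S_j$ be the space of piecewise polynomials of degree at most $\bar\beta$ on the dyadic cubes of side $2^{-k_j}$. The sieve is
$$\mathcal V=\operatorname{span}\{1_J(t)h(z):\ 0\le j\le m,\ J\text{ a level-}j\text{ interval},\ h\in\mathcal S_j\}.$$
It combines fine resolution in time with coarse resolution in $z$, and conversely. Let $\mu$ be the uniform distribution on $U\times[0,1]^d$. Let $\phi$ be a vector of functions forming an $L^2(\mu)$-orthonormal basis of $\mathcal V$, and write $\phi_t=\phi(t,Z_t)$.

In each cell, deal the runs uniformly at random into $K$ groups of $H$ runs, independently of the data. Pooling over cells gives folds $F_1,\dots,F_K$, indexed modulo $K$. Each has $N=2^mHq$ times.

To predict $X_t$ on $F_i$, start from $\theta_0=0$ and iterate
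$$\theta_k=\theta_{k-1}+\frac\eta N\sum_{t\in F_{i+k}}\phi_t(X_t-\phi_t^\top\theta_{k-1}),\qquad k=1,\dots,q.\tag{2}$$
Set $\hat\varepsilon_t=X_t-\phi_t^\top\theta_q$ for $t\in F_i$. Obtain $\hat\xi_t$ from $Y$ in the same way, using the folds $F_{i+q+1},\dots,F_{i+2q}$.

### 2.3 Main Ideas and the Algorithm

Suppose for illustration that $p\equiv1$, and decompose functions by time frequency $2^j$ and covariate frequency $2^k$. The bias of the residual product is a sum, over the frequencies omitted from the sieve, of inner products of the components of $f$ and $g$.

If $f$ is $\alpha$-Hölder in time, its components are $O(2^{-j\alpha})$. If $g$ is $\beta$-Hölder in $z$, its components are $O(2^{-k\beta})$. Each function can have large components outside the triangle $j+dk\le m$, but not at the same frequency as the other. The bias can therefore be small while both approximation errors are of order one. The Cauchy–Schwarz inequality, which underlies product-rate conditions, discards this information.

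The main difficulty is that an unknown, drifting density $p$ couples different frequencies.

**Algorithm 1** (level $\alpha_0$).

1. Compute $\hat R_t=\hat\varepsilon_t\hat\xi_t$ on every fold of every panel.
2. Compute $W_b=\sum_{t\in J_b}\hat R_t$ for $b\le B$.
3. With $\Lambda=\sqrt\ell\log^5n$, compute
$$\hat V_n=\frac n{\log n}+\sum_{b\le B}\min(W_b^2,\Lambda^2),\qquad T_n=\hat V_n^{-1/2}\max_{b\le B}\Big|\sum_{c\le b}W_c\Big|.$$
4. Reject (1) if $T_n$ exceeds $c_{\alpha_0}$, the $1-\alpha_0$ quantile of $\sup_{[0,1]}|\mathbb B|$ for a standard Brownian motion $\mathbb B$.

## 3 Assumptions and the Main Theoretical Results

### 3.1 Assumptions for Regularity and Dependence

Fix $L\ge2$. Let $\mathcal H(\alpha,\beta)$ consist of the measurable functions $h$ such that
$$|h(t,z)-h(s,z)|\le L(|t-s|/n)^\alpha\quad(s\ne t),\qquad \max_t\|h(t,\cdot)\|_{C^\beta}\le L.$$
Here $C^\beta$ denotes the usual Hölder norm, read as the supremum norm when $\beta=0$. An exponent of zero therefore imposes no regularity, not even continuity.

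**Assumption 3.1 (Regularity).** For some $\alpha_f,\alpha_g,\gamma\in[0,1]$ and $\beta_f,\beta_g\in[0,\bar\beta]$,
$$f\in\mathcal H(\alpha_f,\beta_f),\qquad g\in\mathcal H(\alpha_g,\beta_g),\qquad p\in\mathcal H(\gamma,0),\qquad p\ge1/L.$$

**Assumption 3.2 (Dependence).** For all $t$ and $k\ge1$, the absolute regularity coefficient between $(O_s)_{s\le t}$ and $(O_s)_{s\ge t+k}$ is at most $Le^{-k/L}$.

Let $\mathcal P_n$ be the set of laws satisfying both assumptions, and let $\mathcal P_{0,n}$ be the subset satisfying (1). Let $\mathcal P_{1,n}(\tau)$ be the subset on which $\rho_t\ge0$ at all times and $\rho_t\ge\tau$ for at least $n/2$ times.

The *crossed model* is the case $\beta_f=\alpha_g=0$. In it, $f$ is arbitrary in $z$ and $g$ is arbitrary in $t$. Neither has a uniformly $L^2$-consistent estimator. Indeed, $f$ may carry independent signs on $n^2$ sets of equal volume, almost none of which are sampled. Likewise $g$ may equal $\pm1/2$ with a new sign at each time, seen only through one noisy observation.

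### 3.2 The Smoothness Index

For $x\in[0,1]$, put $e_f(x)=\max\{\alpha_fx,\ \beta_f(1-x)/d\}$, and define $e_g$ similarly. The usual effective smoothness is
$$s_f=\min_xe_f(x)=(1/\alpha_f+d/\beta_f)^{-1},$$
which is zero if either exponent is zero. Our index is
$$S=\min\Big\{\min_{x}\,[e_f(x)+e_g(x)],\ \ \min_{x,y}\,[e_f(x)+e_g(y)+\gamma\max(x,y)]\Big\}.\tag{3}$$
The first minimum describes $f$ and $g$ oscillating at the same frequency. The second describes two different frequencies coupled by the drift of $p$. It is redundant when $\gamma\ge\max(\alpha_f,\alpha_g)$, because $e_f(y)\le e_f(x)+\alpha_fy$ for $x\le y$, and likewise for $g$.

We always have $S\ge s_f+s_g$. When all five exponents are positive, equality holds only if $e_f$ and $e_g$ have the same minimizer, that is, if $\alpha_f/\beta_f=\alpha_g/\beta_g$. In the crossed model,
$$s_f+s_g=0,\qquad S=\min(\alpha_f,\ \beta_g/d,\ \gamma).$$

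### 3.3 Main Theoretical Results

Let $\Psi_n=\max_{b\le B}|\sum_{t\le b\ell}\rho_t|$.

**Theorem 3.1.** *Suppose $\gamma>0$ and $S>1/2$.*

*(i) The test has uniform asymptotic level:*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_{0,n}}\mathbb P_P(T_n>c_{\alpha_0})\le\alpha_0.$$

*(ii) Along any sequence $P_n\in\mathcal P_n$, the power tends to one if $\Psi_n\ge\sqrt n\log^6n$. It also tends to one if $\Psi_n/\sqrt n\to\infty$ and $\sum_{t\le B\ell}|\rho_t|\le\Psi_n\log n$. In particular, it tends to one uniformly over $\mathcal P_{1,n}(\tau_n)$ whenever $\sqrt n\,\tau_n\to\infty$.*

*(iii) If also $s_f,s_g>0$, the residuals can be replaced by the true errors. Uniformly over $\mathcal P_n$,*
$$\sum_{b\le B}\Big|W_b-\sum_{t\in J_b}\varepsilon_t\xi_t\Big|=o_P(\sqrt n).$$

**Theorem 3.2.** *Suppose $S<1/2$, and let*
$$\delta=\frac{1/2-S}{1+2(\beta_f+\beta_g)/d}>0.$$
*If $\tau_n=o(n^{-1/2+\delta})$, then every sequence of possibly randomized tests $\varphi_n$ satisfies*
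$$\limsup_{n\to\infty}\Big[\inf_{P\in\mathcal P_{1,n}(\tau_n)}\mathbb E_P\varphi_n-\sup_{P\in\mathcal P_{0,n}}\mathbb E_P\varphi_n\Big]\le0.\tag{4}$$
*This holds even for independent observations. If $\gamma\ge\max(\alpha_f,\alpha_g)$, it holds even when the covariates are known to be uniform.*

The following examples have $d=1$ and $\gamma=1$.

| $(\alpha_f,\beta_f)$ | $(\alpha_g,\beta_g)$ | $s_f+s_g$ | $S$ | Root-$n$ testing |
|---|---|---|---|---|
| $(3/4,\,3/4)$ | $(0,\,0)$ | $3/8$ | $3/8$ | impossible |
| $(3/4,\,0)$ | $(0,\,3/4)$ | $0$ | $3/4$ | possible |
| $(1,\,1/4)$ | $(1,\,1/4)$ | $2/5$ | $2/5$ | impossible |
| $(1,\,1/4)$ | $(1/4,\,1)$ | $2/5$ | $1$ | possible |

Moving from the first row to the second transfers the smoothness in $z$ from $f$ to $g$. This leaves both regressions inestimable, yet it makes root-$n$ testing possible. In the last two rows every regression has effective smoothness $1/5$, so no condition on $s_f$ and $s_g$ alone can describe the threshold.

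Our last result concerns estimation of $\bar\rho=n^{-1}\sum_{t\le n}\rho_t$. Let $\mathfrak R_n=\inf_{\hat\rho}\sup_{P\in\mathcal P_n}\mathbb E_P|\hat\rho-\bar\rho|$.

**Theorem 3.3.** *If $\gamma>0$, then $\mathfrak R_n\le Cn^{-1/2}+n^{-S+o(1)}$. In the crossed model,*
$$\mathfrak R_n=n^{-\min\{1/2,\ \alpha_f,\ \beta_g/d,\ \gamma\}+o(1)}.$$
*In the crossed model with $\gamma=0$, conclusion (4) holds with $\tau_n$ equal to a positive constant.*

## 4 Conclusion

For time-varying regressions, root-$n$ testability depends on whether $f$ and $g$ can be rough at the same frequencies, or at frequencies that covariate drift can couple. The index $S$ measures this, and the threshold is $S=1/2$.

We leave open the case $S=1/2$, the exact testing rates below the threshold, and the corresponding estimation rates outside the crossed model. Our results do not contain those of Wieck-Sosa et al. (2025), who allow growing dimensions and polynomially decaying functional dependence. Like theirs, our test targets nonzero expected conditional covariance. Its tuning is chosen for the asymptotic argument, and we make no claim about performance at moderate sample sizes.

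## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Math. Centre Tracts 112.

Burkholder, D. L. (1966). Martingale transforms. *Ann. Math. Statist.* 37.

Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Jaffard, S. (1990). Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré C* 7.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

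Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Park (2026), as cited in *Extrapolation beyond overlap: minimax risk and model sensitivity*, arXiv:2612.45279.

Prokhorov, Y. V. (1956). Convergence of random processes and limit theorems in probability theory. *Theory Probab. Appl.* 1.

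Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4.

Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.

Tartar, L. (1979). Compensated compactness and applications to partial differential equations. *Heriot-Watt Symposium* IV.

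Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.

Wieck-Sosa, M., Haddad, M. F. C. and Ramdas, A. (2025). The dynamic generalized covariance measure for conditional independence testing with nonstationary time series. arXiv:2504.21647.

# Supplement

## A Proofs of Main Theoretical Results

Constants $c,C>0$ depend only on $d$, $L$, $\bar\beta$ and the exponents. The symbol $\lesssim$ hides a constant times a fixed power of $\log n$. All bounds hold for sufficiently large $n$, uniformly over $\mathcal P_n$.

### A.1 Proof of Theorem 3.1

Steps 1–3 assume only $\gamma>0$.

**Step 1 (Sieve Bias).** Fix a panel $U$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$ in $L^2(p\,d\mu)$. Put $r_f=f-\Pi f$ and $r_g=g-\Pi g$. Every bound below for $f$ also holds for $g$.

**Step 1.1.** We first compare $\Pi$ with the projection for a time-invariant density.

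Let $\mathsf E_j$ average over time within level-$j$ intervals, with $\mathsf E_{-1}=0$ and $\mathsf E_{m+1}=I$. Put $\Delta_j=\mathsf E_j-\mathsf E_{j-1}$ for $0\le j\le m+1$. Define $\bar p=\mathsf E_0p$, which depends only on $z$, and $w=p/\bar p-1$. Times in a level-$j$ interval differ by at most $2^{-j}nH^{-1/3}$. Hence
$$\mathsf E_0w=0,\qquad\|w-\mathsf E_jw\|_\infty\le C\omega2^{-j\gamma},\qquad\omega:=H^{-\gamma/3}.\tag{5}$$
Note that $m\omega\to0$.

Let $Q_j$ be the $L^2(\bar p\,dz)$ projection onto $\mathcal S_j$, and let $Q_{m+1}=0$. Since $1/L\le\bar p\le L$, equivalence of norms on polynomials bounds the kernel of $Q_j$ on each cube by $C$ divided by the cube's volume. Thus
$$|Q_jh|\le C\,\mathsf M_j|h|,\tag{6}$$
where $\mathsf M_j$ averages over the dyadic cubes of side $2^{-k_j}$.

The spaces $\mathcal S_j$ decrease with $j$, so $\mathcal V=\bigoplus_{j\le m}\operatorname{range}(\Delta_j)\otimes\mathcal S_j$. As $\bar p\,d\mu$ is a product measure, the $L^2(\bar p\,d\mu)$ projection onto $\mathcal V$ is $\bar\Pi=\sum_j\Delta_jQ_j$.

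The normal equations for $\Pi$ say that $\bar\Pi((1+w)r_f)=0$. Also $(I-\bar\Pi)r_f=(I-\bar\Pi)f$. Together these give
$$r_f=(I-\bar\Pi)f-\bar\Pi(wr_f).\tag{7}$$

**Step 1.2.** We bound (7) at each time scale. Let $\kappa_{jj}=1$, and let $\kappa_{ij}=2^{-\gamma\max(i,j)}$ for $i\ne j$. Then $\kappa_{ij}\kappa_{jk}\le\kappa_{ik}$. We claim that
$$\|\Delta_j(w\Delta_ih)\|_\infty\le C\omega\,\kappa_{ij}\|\Delta_ih\|_\infty.\tag{8}$$
For $i=j$ this follows from $\|w\|_\infty\le C\omega$. For $i\ne j$, put $k=\max(i,j)-1$. The function $(\mathsf E_kw)\Delta_ih$ is fixed by $\mathsf E_k$ if $i<j$, and is annihilated by $\mathsf E_k$ if $i>j$. In both cases $\Delta_j$ annihilates it. So $w$ can be replaced by $w-\mathsf E_kw$, and (5) gives (8).

Define
$$u_j^f=2^{-m\,e_f(\min(j/m,1))},\qquad\bar u_j^f=\max_i\kappa_{ij}u_i^f.$$
Regularity in time gives $\|\Delta_jf\|_\infty\le C2^{-j\alpha_f}$. Taylor's theorem and (6) give $\|(I-Q_j)f\|_\infty\le C2^{-k_j\beta_f}$ for $j\le m$. The operators $\Delta_j$ and $Q_j$ commute and are bounded in supremum norm, so
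$$\|\Delta_j(I-Q_j)f\|_\infty\le Cu_j^f,\qquad 0\le j\le m+1.$$
Applying $\Delta_j$ to (7) and using (8) yields
$$\|\Delta_jr_f\|_\infty\le Cu_j^f+C\omega\sum_i\kappa_{ij}\|\Delta_ir_f\|_\infty.$$
Since $\kappa_{ij}\bar u_i^f\le\bar u_j^f$, the finite number $M=\max_j\|\Delta_jr_f\|_\infty/\bar u_j^f$ satisfies $M\le C+C(m+2)\omega M$. Therefore $M$ is bounded. Using (8) again with $p=\bar p(1+w)$, we obtain
$$\|\Delta_jr_f\|_\infty+\|\Delta_j(pr_f)\|_\infty\le C\bar u_j^f.\tag{9}$$

The definition (3) of $S$ gives
$$\bar u_j^f\,\bar u_j^g\le\max_{i,k}\kappa_{ik}u_i^fu_k^g\le2^{-mS},\tag{10}$$
where the first minimum in (3) handles $i=k$ and the second handles $i\ne k$. Consequently
$$\Big|\int r_fr_g\,p\,d\mu\Big|=\Big|\sum_j\int\Delta_j(pr_f)\,\Delta_jr_g\,d\mu\Big|\le Cm2^{-mS}.\tag{11}$$
Summing (9) over $j$ also gives
$$\|r_f\|_\infty\le Cm2^{-ms_f}.\tag{12}$$

**Step 1.3.** We need a moment bound without the factor $m$. We have $\Delta_j\bar\Pi h=Q_j\Delta_jh$. Apply Lemma B.3(a) in time, then (6) and Lemma B.3(b) in $z$, then Lemma B.3(a) again. In $L^8(\mu)$ this gives
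$$\|\bar\Pi h\|_8\le C\Big\|\Big(\sum_j|Q_j\Delta_jh|^2\Big)^{1/2}\Big\|_8\le C\Big\|\Big(\sum_j|\Delta_jh|^2\Big)^{1/2}\Big\|_8\le C\|h\|_8.$$
Now (7) implies $\|r_f\|_8\le C+C\omega\|r_f\|_8$, so $\|r_f\|_8\le C$.

Define $\tilde\varepsilon_t=\varepsilon_t+r_f(t,Z_t)$, $\tilde\xi_t=\xi_t+r_g(t,Z_t)$ and $\tilde R_t=\tilde\varepsilon_t\tilde\xi_t$. These do not depend on the folds. The true errors have mean zero given $Z_t$, so $\mathbb E\tilde R_t=\rho_t+\mathbb E(r_fr_g)(t,Z_t)$. We have shown that
$$|\tilde R_t|\le C\log^2n,\qquad\sum_{t\in U}\mathbb E\tilde R_t^4\le C\ell,\qquad\Big|\sum_{t\in U}(\mathbb E\tilde R_t-\rho_t)\Big|\lesssim\ell2^{-mS}.\tag{13}$$

**Step 2 (Estimation Error).** In this step, suppose that the runs of $U$ are independent. We show that
$$\mathbb E\Big|\sum_{t\in U}(\hat R_t-\tilde R_t)\Big|\lesssim\sqrt{\ell/H}+\ell2^{-mS}.\tag{14}$$
Write $\mathbb E'$ for expectation given the folds, and put
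$$\hat\Sigma_i=\frac1N\sum_{t\in F_i}\phi_t\phi_t^\top,\quad\hat\zeta_i^f=\frac1N\sum_{t\in F_i}\phi_t\tilde\varepsilon_t,\quad\Sigma_i=\mathbb E'\hat\Sigma_i,\quad\zeta_i^f=\mathbb E'\hat\zeta_i^f.$$
Define $\hat\zeta_i^g$ and $\zeta_i^g$ similarly. The vector $\phi$ is constant in time on each cell, and every fold has $Hq$ times in every cell. Hence $L^{-1}I\preceq\Sigma_i\preceq LI$.

**Step 2.1.** The normal equations hold on the whole panel, and we show that they nearly hold on each fold. We have
$$\zeta_i^f=\frac1N\sum_{t\in F_i}\int(\phi\,pr_f)(t,z)\,dz.$$
Split $pr_f$ into $\mathsf E_m(pr_f)+\Delta_{m+1}(pr_f)$. The first part contributes $\int\phi\,pr_f\,d\mu=0$. The second contributes $\int\phi h\,d\mu$, where $h(t,z)$ is the average of $\Delta_{m+1}(pr_f)(\cdot,z)$ over the times of $F_i$ in the cell of $t$.

This average is the mean of $H$ draws without replacement from the $HK$ run averages in the cell. Those run averages sum to zero and are bounded by $C\bar u_{m+1}^f$, by (9). Bessel's inequality therefore gives $\mathbb E\|\zeta_i^f\|^2\le C(\bar u_{m+1}^f)^2/H$.

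Put $a_f=n^{-1}+\max_i\|\zeta_i^f\|$, and define $a_g$ similarly. By (10) and the Cauchy–Schwarz inequality,
$$\mathbb Ea_f^2+\mathbb Ea_g^2\lesssim H^{-1},\qquad\mathbb E(a_fa_g)\lesssim2^{-mS}+n^{-1}.\tag{15}$$

**Step 2.2.** We next control the iteration (2). The quantity $\|\phi\|^2$ does not depend on the choice of orthonormal basis. Using products of Haar functions and local polynomials gives
$$\|\phi\|^2\le C\sum_{j\le m}2^{j+dk_j}\le D:=Cm2^m.$$
Integrating shows that $\dim\mathcal V\le D$.

Put $\sigma^2=q/N=2Kq/\ell$, so that $\sigma^2D=Cm/H\to0$. Independence between runs and the Cauchy–Schwarz inequality within runs show that, for vector-valued $h_t=h_t(O_t)$,
$$\mathbb E'\Big\|\frac1N\sum_{t\in F_i}(h_t-\mathbb E'h_t)\Big\|^2\le\frac{\sigma^2}N\sum_{t\in F_i}\mathbb E'\|h_t\|^2.\tag{16}$$
In particular, $\mathbb E'\|(\hat\Sigma_i-\Sigma_i)y\|^2\le L\sigma^2D\|y\|^2$ for each fixed vector $y$. It follows that
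$$\mathbb E'\hat\Sigma_i^2\preceq CI,\qquad\mathbb E'\|(I-\eta\hat\Sigma_i)y\|^2\le\Big(1-\frac\eta{2L}\Big)^2\|y\|^2.\tag{17}$$

Let $\theta^*$ be the coefficient vector of $\Pi f$, so that $\|\theta^*\|\le C$. By (2), $\theta_k-\theta^*=v_k'+v_k''$, where $v_0'=0$, $v_0''=-\theta^*$, and
$$v_k'=(I-\eta\hat\Sigma_{i+k})v_{k-1}'+\eta(\hat\zeta_{i+k}^f-\zeta_{i+k}^f),\qquad v_k''=(I-\eta\hat\Sigma_{i+k})v_{k-1}''+\eta\zeta_{i+k}^f.$$
Each update uses a new fold. Since $\eta q\ge\log^2n$, (17) and Minkowski's inequality give
$$(\mathbb E'\|v_q''\|^2)^{1/2}\le Ce^{-\eta q/(2L)}+2L\max_j\|\zeta_j^f\|\le Ca_f.$$

For the other part, $v_k'-(I-\eta\Sigma_{i+k})v_{k-1}'$ is $\eta$ times the fold average of $\phi_t(\tilde\varepsilon_t-\phi_t^\top v_{k-1}')$, centered given the earlier folds. Let $\lambda_k=\|\mathbb E'v_k'v_k'^\top\|_{\rm op}$. Apply (16) conditionally on the earlier folds, in an arbitrary unit direction, and then take expectations. Since $|\tilde\varepsilon_t|\le C\log n$,
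$$\lambda_k\le(1-\eta/L)^2\lambda_{k-1}+2L\eta^2\sigma^2(C\log^2n+D\lambda_{k-1})\le\lambda_{k-1}+C\sigma^2.$$
Thus $v_f=\theta_q-\theta^*$ satisfies
$$\mathbb E'v_fv_f^\top\preceq Cq\sigma^2I+\Gamma\quad\text{for some }\Gamma\succeq0\text{ with }\operatorname{tr}\Gamma\le Ca_f^2.\tag{18}$$
By (16), $\hat\zeta_i^f$ satisfies a bound of the same form. So do the corresponding vectors $v_g$ and $\hat\zeta_i^g$, with $a_g$ in place of $a_f$.

**Step 2.3.** Expanding the residual product gives
$$\frac1N\sum_{t\in F_i}(\hat R_t-\tilde R_t)=-v_f^\top\hat\zeta_i^g-(\hat\zeta_i^f)^\top v_g+v_f^\top\hat\Sigma_iv_g.$$
Up to sign, each term has the form $y_1^\top Ay_2$, with the three factors independent given the folds. The matrix $A$ is symmetric with $\mathbb E'A^2\preceq CI$. The vectors $y_1$ and $y_2$ satisfy (18) with $a_f$ and $a_g$ respectively. Therefore
$$\mathbb E'(y_1^\top Ay_2)^2=\mathbb E'\operatorname{tr}\big(A\,\mathbb E'[y_1y_1^\top]\,A\,\mathbb E'[y_2y_2^\top]\big)\lesssim\sigma^4D+\sigma^2(a_f^2+a_g^2)+a_f^2a_g^2.$$
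Take square roots and average over the random folds using (15). Each term has mean absolute value $\lesssim\sigma H^{-1/2}+2^{-mS}+n^{-1}$. Multiplying by $KN=\ell/2$ proves (14).

**Step 3 (Temporal Dependence).** Apply Lemma B.1 to the odd runs and, separately, to the even runs. Both sequences agree with their independent versions on an event $\mathcal E$ satisfying
$$\mathbb P(\mathcal E^c)\le nLe^{-q/L}\le n^{-2}.$$
Each panel uses runs of a single parity, so (14) applies to its coupled version. Let $\nu_b=\sum_{t\in J_b}\rho_t$ and $\tilde W_b=\sum_{t\in J_b}(\tilde R_t-\mathbb E\tilde R_t)$. Summing (13) and (14) over the $2B\le4H^{1/3}$ panels gives
$$\mathbb E\Big[1_{\mathcal E}\sum_b|W_b-\nu_b-\tilde W_b|\Big]\lesssim\sqrt\ell\,H^{-1/6}+n2^{-mS}.\tag{19}$$
Moreover, Lemma B.2 gives, for any $J\subseteq[B\ell]$,
$$\operatorname{Var}\Big(\sum_{t\in J}\tilde R_t\Big)\le C\sum_{t\in J}(\mathbb E\tilde R_t^4)^{1/2}.\tag{20}$$

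Delete the last run from each $\tilde W_b$. The total change is at most $CBq\log^2n=o(\sqrt\ell)$. By Lemma B.1, the shortened sums agree, with probability tending to one, with independent variables $G_1,\dots,G_B$ having the same marginal laws.

These variables are centered, and $\mathbb EG_b^2\le C\ell$ by (13) and (20). On $\mathcal E$, each shortened sum consists of two sums of at most $\ell/q$ independent centered terms, each bounded by $Cq\log^2n$. Hoeffding's inequality and the bound $|G_b|\le C\ell\log^2n$ then give
$$\mathbb P(|G_b|>\Lambda/2)\le2n^{-2},\qquad\mathbb EG_b^4\lesssim\ell^2.\tag{21}$$

**Step 4 (Level and Power).** Now assume $S>1/2$. For uniformity, it suffices to argue along an arbitrary sequence of laws. Since $\ell$ and $2^m$ are $n^{1-o(1)}$, (19) implies
$$\sum_b|W_b-\nu_b-G_b|=o_P(\sqrt\ell).\tag{22}$$
Put $V_n=\sum_b\mathbb EG_b^2\le Cn$.

Under the null, $\nu_b=0$. By (21) and (22), the truncation in $\hat V_n$ is inactive with probability tending to one. Also $\operatorname{Var}(\sum_bG_b^2)\lesssim n^2/B$. Hence
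$$\hat V_n=(V_n+n/\log n)(1+o_P(1)).$$
Along subsequences with $V_n\le n/\log^2n$, Kolmogorov's inequality gives $T_n\to0$ in probability. Along subsequences with $V_n>n/\log^2n$, we have $\sum_b\mathbb EG_b^4/V_n^2\lesssim1/B$, which tends to zero. Lemma B.4 then bounds the limiting rejection probability by $\alpha_0$. This proves (i).

For (ii), Kolmogorov's inequality and (22) give $\max_b|\sum_{c\le b}W_c|\ge\Psi_n-O_P(\sqrt n)$. The first claim follows from $\hat V_n\le2n\log^{10}n$. For the second, use
$$\min(W_b^2,\Lambda^2)\le2(W_b-\nu_b)^2+2\Lambda|\nu_b|.$$
Since $\Lambda\log n=o(\sqrt n)$, this yields
$$\hat V_n\le O_P(n)+2\Lambda\Psi_n\log n=o_P(\Psi_n^2).$$
On $\mathcal P_{1,n}(\tau_n)$ we have $\Psi_n=\sum_{t\le B\ell}|\rho_t|\ge n\tau_n/3$, which gives the last claim.

For (iii), (12) gives $|\tilde R_t-\varepsilon_t\xi_t|\le n^{-c}$. By Lemma B.2, the centered sum of these differences over a segment has variance at most $C\ell n^{-2c}$. Sum the standard deviations over the $B=n^{o(1)}$ segments and apply (19). ∎

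### A.2 Proof of Theorem 3.2

**Step 1 (Two Grids).** For $k=1,2$, grid $k$ divides time into intervals of $b_k\le n$ consecutive integers and divides $[0,1]^d$ into $M_k$ equal dyadic cubes. The last interval may extend past $n$. A *box* is the product of an interval and a cube. For a small constant $c$, put
$$A_1=c\min\{(b_1/n)^{\alpha_f},M_1^{-\beta_f/d}\},\qquad A_2=c\min\{(b_2/n)^{\alpha_g},M_2^{-\beta_g/d}\}.$$
Let $A_0=1$ if the grids coincide, and $A_0=c\,(\min(b_1,b_2)/n)^\gamma$ otherwise. Set
$$\lambda=(b_1-1)/M_1+(b_2-1)/M_2.$$

We prove the following claim, for a sufficiently small constant $c'>0$. *If $\lambda\le c'$ and $\tau\le c'A_0A_1A_2$, there are mixtures $\bar P_0$ over $\mathcal P_{0,n}$ and $\bar P_1$ over $\mathcal P_{1,n}(\tau)$ such that*
$$\mathrm{KL}(\bar P_1\|\bar P_0)\le Cn\lambda\tau^2.\tag{23}$$

Fix a smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$, equal to one on a set of volume at least $3/4$. On each box of grid $k$, let $\psi_k(t,z)$ be a copy of $\psi$ rescaled to the cube, multiplied by the tent $\min(i,b_k+1-i)/b_k$. Here $i$ is the position of $t$ in its interval.

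Let $\varsigma_k(t,z)$ take an independent uniform random sign on each box of grid $k$, and put
$$f=A_1\varsigma_1\psi_1,\qquad g=A_2\varsigma_2\psi_2.$$
A signed tent has increments at most $2/b_k$, so $f$ and $g$ lie in the required Hölder classes.

Given the signs, the observations are independent, with $X_t,Y_t\in\{-1,1\}$. We specify their densities with respect to the uniform law on $\{-1,1\}^2\times[0,1]^d$.

*Equal grids.* Take $\varsigma_1=\varsigma_2$. The null and alternative densities are
$$(1+fx)(1+gy)\qquad\text{and}\qquad(1+fx)(1-gy)+2A_1A_2\psi_1^2\,xy.$$
The covariates are uniform, and the alternative has $\rho_t=2A_1A_2\int\psi_1^2\,dz$.

*Different grids.* Take $\varsigma_1$ and $\varsigma_2$ independent. Let $\chi$ be $\psi_1\psi_2$ minus its average in $z$ over the cubes of the finer spatial partition. Put $p_\pm=1\pm A_0\varsigma_1\varsigma_2\chi$. These functions integrate to one in $z$. They lie in $\mathcal H(\gamma,0)$, because $\varsigma_1\varsigma_2\chi$ has time increments at most $4/\min(b_1,b_2)$. The null and alternative densities are
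$$p_+(1+fx)(1+gy)\qquad\text{and}\qquad p_-(1+fx)(1+gy)+2A_0A_1A_2\,\chi\psi_1\psi_2\,xy.$$
Both have regressions $f$ and $g$, and the alternative has $\rho_t=2A_0A_1A_2\int\chi^2\,dz$. The product $\psi_1\psi_2$ vanishes on a fixed fraction of each fine cube. The Cauchy–Schwarz inequality therefore gives $\int\chi^2\,dz\ge c\int\psi_1^2\psi_2^2\,dz$.

In both cases, all densities lie in $[1/2,2]$ when $c$ is small. Each tent is below $1/16$ for at most $n/4$ times, and both spatial bumps equal one on a set of volume at least $1/2$. So under the alternative, $\rho_t\ge0$ always and $\rho_t\ge A_0A_1A_2/C_0$ for at least $n/2$ times, for some constant $C_0$. Decrease $A_1$ so that $A_0A_1A_2=C_0\tau$.

**Step 2 (Divergence).** Join times $s$ and $t$ if $(s,Z_s)$ and $(t,Z_t)$ share a box in either grid. Different connected components involve disjoint sets of signs. Both mixture densities therefore factor over components.

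Consider a component of size $k$ in the case of different grids. Its null factor is a polynomial $\Phi(A_0,A_1,A_2)$ whose coefficients have absolute sum at most $8^k$. Replacing $\varsigma_1$ by $-\varsigma_1$ shows that $\Phi$ is unchanged when $A_0$ and $A_1$ both change sign. The same holds for $A_0$ and $A_2$. Thus the three exponents in each monomial have the same parity, and
$$|\Phi(A_0,A_1,A_2)-\Phi(-A_0,A_1,A_2)|\le2\cdot8^kA_0A_1A_2.$$
By telescoping, the alternative factor differs from $\Phi(-A_0,A_1,A_2)$ by at most $k2^kA_0A_1A_2$. So the two factors differ by at most $C^k\tau$.

For $k=1$, both factors equal $1+A_0A_1A_2\chi\psi_1\psi_2xy$. For every $k$, averaging the factors over the responses gives $\Phi(A_0,0,0)$ and $\Phi(-A_0,0,0)$, which are equal. Hence $(Z_t)_{t\le n}$ has the same law under both mixtures.

For equal grids, the null factor is a polynomial $\Phi(A_1,A_2)$ whose two exponents have the same parity in each monomial. Comparing it with $\Phi(A_1,-A_2)$ gives the same bound $C^k\tau$. The two factors again agree for $k=1$.

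Given the covariates, the responses in different components are independent, with conditional densities at least $4^{-k}$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence. A component of size $k\ge2$ then contributes at most $C^k\tau^2$, and a singleton contributes nothing.

It remains to count components. Given the signs, the $Z_t$ are independent with densities at most two. Given also $Z_t$, the expected number of neighbours of $t$ is therefore at most $2\lambda$. Sum over the $k^{k-2}$ labelled trees on $k$ vertices, removing one leaf at a time. The expected number of components of size $k$ is at most
$$n(2\lambda)^{k-1}k^{k-2}/k!\le ne^k(2\lambda)^{k-1}.$$
Multiplying by $C^k\tau^2$ and summing over $k\ge2$ proves (23).

**Step 3 (Choice of Grids).** Let $(x,y)$ attain $S$ in (3), taking $x=y$ if the first minimum attains it. Set $b_1=\lceil n^{1-x}\rceil$, and let $M_1$ be the least power of $2^d$ exceeding $n^{1-x+2\delta}$. Define $b_2$ and $M_2$ from $y$ in the same way. Then $\lambda\le2n^{-2\delta}$, and
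$$A_0A_1A_2\ge cn^{-S-2\delta(\beta_f+\beta_g)/d}=cn^{-1/2+\delta}.$$
The claim applies with $\tau=\tau_n$ and gives $\mathrm{KL}\le Cn^{1-2\delta}\tau_n^2\to0$. Pinsker's inequality proves (4).

If $\gamma\ge\max(\alpha_f,\alpha_g)$, the first minimum attains $S$. The grids are then equal, so the covariates are uniform. ∎

### A.3 Proof of Theorem 3.3

**Step 1 (Upper Bound).** Estimate $\sum_{t\le B\ell}\rho_t$ by $\sum_bW_b$, truncated to $[-n,n]$. By (13), (19) and (20), the mean absolute error is at most $C\sqrt n+n^{1-S+o(1)}$.

The remaining $n'<n/2$ observations satisfy the assumptions with $n'$ in place of $n$. Apply the same estimator to them, and repeat until fewer than $\sqrt n$ observations remain. These can be discarded, since $|\rho_t|\le1$. The error bounds sum geometrically, and division by $n$ gives the result. In the crossed model with $\gamma=0$, the trivial bound $\mathfrak R_n\le1$ suffices.

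**Step 2 (Lower Bounds from Nonstationarity).** Consider the crossed model. We apply the claim (23) twice.

- With $b_1=b_2=M_1=M_2=1$, we have $\lambda=0$ and may take $\tau=cn^{-\alpha_f}$.
- With $b_1=n$, $M_1\ge n^3$ and $b_2=M_2=1$, we have $\lambda\le n^{-2}$ and may take $\tau=cn^{-\gamma}$.

In both cases the divergence tends to zero, while $\bar\rho=0$ under the null and $\bar\rho\ge\tau/2$ under the alternative. Hence $\mathfrak R_n\ge cn^{-\min(\alpha_f,\gamma)}$. The second choice also proves the assertion about $\gamma=0$.

**Step 3 (Lower Bounds from Stationary Submodels).** Comparing the iid densities $1$ and $1+cn^{-1/2}xy$ gives $\mathfrak R_n\ge cn^{-1/2}$.

The remaining bound reflects a known effect of rough designs in iid problems (Aronow and Lopatto, 2026; Park, 2026), and we do not claim it as new. For completeness we prove it by moment matching, as in Lepski et al. (1999).

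Fix an integer $k\ge1$. The function $(1+w)^{-1}$ is not a polynomial on $[-c,c]$. So there are probability measures $\pi_0,\pi_1$ on this interval with the same first $k$ moments and different values of $\int(1+w)^{-1}d\pi_i$.

Take $M\asymp n^{1+2/k}$ dyadic cubes, and let $\psi_M(z)$ consist of a rescaled copy of $\psi$ on each. Let $\chi$ equal one on the supports of these copies, and elsewhere equal the constant that makes its mean zero on each cube. Let $w(z)$ be constant on cubes, with values drawn independently from $\pi_i$. Given $w$, draw iid observations with density
$$1+w\chi+A\psi_Mx+A'\psi_My,\qquad A=c,\quad A'=cM^{-\beta_g/d}.$$
For small $c$ this law is in the crossed model. It has $f=A\psi_M/(1+w)$, $g=A'\psi_M/(1+w)$, and
$$\bar\rho=-AA'\int\frac{\psi_M^2}{1+w}\,dz.$$
By the law of large numbers, $\bar\rho/(AA')$ converges to different constants under the two priors.

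Each cube has probability $1/M$, and the density is affine in $w$. The two mixtures therefore coincide on the event that no cube contains more than $k$ observations. The complement of this event has probability at most $n^{k+1}/M^k\to0$. Hence
$$\mathfrak R_n\ge c_k\,n^{-(1+2/k)\beta_g/d}$$
for large $n$. Since $k$ is arbitrary, the proof is complete. ∎

## B Auxiliary Lemmas

**Lemma B.1** (Berbee, 1979, applied successively). *Let $\Xi_1,\dots,\Xi_k$ be random vectors. Suppose the absolute regularity coefficient between $(\Xi_1,\dots,\Xi_{i-1})$ and $\Xi_i$ is at most $b$ for each $i$. On an enlarged probability space there are independent $\Xi_1^*,\dots,\Xi_k^*$ such that $\Xi_i^*$ has the law of $\Xi_i$ and $\mathbb P(\Xi_i^*\ne\Xi_i)\le b$.*

**Lemma B.2** (Davydov, 1968). *If real random variables $\Xi$ and $\Xi'$ have absolute regularity coefficient at most $b$, then $|\operatorname{Cov}(\Xi,\Xi')|\le Cb^{1/2}\|\Xi\|_4\|\Xi'\|_4$ for a universal constant $C$.*

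**Lemma B.3** (Burkholder, 1966; Stein, 1970, Chapter IV). *Let $1<s<\infty$. The following hold with constants depending only on $s$.*

*(a) If $h$ is the terminal value of a finite martingale with differences $h_j$, including the initial value, then $\|h\|_s\asymp\|(\sum_jh_j^2)^{1/2}\|_s$.*

*(b) If $\mathsf M_j$ are conditional expectations for a finite monotone sequence of $\sigma$-fields, then $\|(\sum_j|\mathsf M_jh_j|^2)^{1/2}\|_s\le C\|(\sum_jh_j^2)^{1/2}\|_s$ for all $h_j\in L^s$.*

**Lemma B.4** (Prokhorov, 1956). *For each $n$, let $G_1,\dots,G_B$ be independent and centered, with $V_n=\sum_b\mathbb EG_b^2$. If $V_n^{-2}\sum_b\mathbb EG_b^4\to0$, then $V_n^{-1/2}\max_b|\sum_{c\le b}G_c|$ converges in distribution to $\sup_{[0,1]}|\mathbb B|$.*
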